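\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}[1]{\Vert #1\Vert_{\mathrm{HS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Integer Plateaus of Information Loss along the\\ Fokker-Planck Flow under Convexity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which functions of time arise as the mutual information $I(t)=I(X_0;X_t)$ along the Fokker-Planck flow in $\R^N$ with potential $V$. We keep the hypotheses under which Zou, Fan, Gao and Wang proved that $I$ is convex: the Schr\"odinger potential $\frac14|\nabla V|^2-\frac12\Delta V$ is convex and bounded below, and the initial density times $e^{V/2}$ is log-concave. We prove that the loss rate $D(t)=-2tI'(t)$ lies in $[0,N]$, is nonincreasing, and can level off only at integers. Precisely, $-tD'\geqslant\{D\}(1-\{D\})/50$ in every dimension, where $\{D\}$ is the fractional part. It follows that $I$ stays within $50N$ of a reverse water-filling curve $\frac12\sum_{i=1}^N\log_+(\tau_i/t)$. Conversely, every such curve is a limit of information curves of these flows. Monotonicity of $D$ can fail if $V/2$ is replaced by any smaller positive multiple of $V$, and non-integer plateaus appear if $V$ is only assumed to be convex.
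\end{abstract}

\section{Introduction}

The Fokker-Planck (FP) equation governs the density of a particle that is driven by a force and by white noise. If the starting point is regarded as a message, the position at time $t$ is the output of a channel, and $I(t)=I(X_0;X_t)$ measures what the particle still remembers \cite{WJL}. Without a force this is the Gaussian channel, where the derivative of $I$ is given by the minimum mean-square error (MMSE) \cite{GSV}. With a confining potential $V$, it measures the dependence between samples of the Langevin dynamics \cite{LMW}.

The data processing inequality shows that $I$ is nonincreasing. Wibisono and Jog proved that it is convex along the heat flow for log-concave inputs \cite{WJheat}, and along the Ornstein-Uhlenbeck flow for sufficiently log-concave inputs \cite{WJOU}. Zou, Fan, Gao and Wang \cite{ZFGW} extended this to nonlinear drifts. Their main hypotheses are that $c=\frac14|\nabla V|^2-\frac12\Delta V$ is convex and that $e^{V/2}\mu_0$ is log-concave, where $\mu_0$ is the initial density.

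In this paper we ask the converse question: \emph{which convex curves do these hypotheses allow?} We have not found it in the literature. The answer is best expressed through the rate of loss in logarithmic time,
\[
D(t)=-2t\,I'(t).
\]
Along the heat flow, $D=\mathsf{snr}\cdot\mathsf{mmse}(\mathsf{snr})$ with $\mathsf{snr}=1/(2t)$. Its limit as $t\to0$ is the MMSE dimension of Wu and Verd\'u \cite{WV}, which need not be an integer for general inputs. One may think of $D(t)$ as the number of coordinates of $X_0$ that are still resolved at time $t$.

Our first main result is that, under the hypotheses of \cite{ZFGW}, $D$ takes values in $[0,N]$ and satisfies
\begin{equation}\label{eq:intro}
-t\,D'(t)\geqslant\tfrac1{50}\{D(t)\}\bigl(1-\{D(t)\}\bigr)
\end{equation}
in integrated form. Thus $I$ is convex in $\log t$, which is stronger than convexity in $t$. Moreover, if $D$ drops by at most $\varepsilon$ between times $t$ and $et$, then $D(t)$ is within $101\varepsilon$ of an integer. The constants do not depend on the dimension, the potential or the input.

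Our second main result describes the attainable curves under the same hypotheses. Each lies within $50N$ of a curve $\frac12\sum_{i=1}^N\log_+(\tau_i/t)$, which is the reverse water-filling formula for a Gaussian source \cite{CT}. Each curve of this form is a limit of attainable ones. This determines the limit shapes exactly, both on logarithmic scales in fixed dimension and per coordinate as $N\to\infty$.

Parts of this picture are known for the heat flow. There, monotonicity of $D$ follows at once from the derivative formulas in \cite{WJheat} and the Brascamp-Lieb inequality \cite{BL}. An approximation of $I$ by water-filling with error $O(N)$ follows from the slicing theorem \cite{Guan,KL} in its entropic form \cite{BM}. Such an error term does not control the fractional part of $D$ uniformly in $N$, and to our knowledge \eqref{eq:intro} is new even for the Gaussian channel.

The proof of \eqref{eq:intro} has two steps. When $D$ varies slowly, the normalized backward Fisher information matrix is close to a projection for most outputs. The harder step is to show that the rank of this projection is almost deterministic. This is a quantitative relative of the constant rank theorems for convex solutions of PDEs \cite{CF}. We control eigenvalues through third moments of the posterior, as is done in stochastic localization \cite{Eldan,Guan}. The idea of combining Caffarelli's contraction theorem with Hermite expansions comes from \cite{DPF}.

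Section~\ref{sec:flow} states the assumptions and introduces an approximation of the flow. Section~\ref{sec:tools} collects facts on log-concavity and defines the information quantities. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:disc} lists open problems. The proofs are in the appendices.

\section{The FP Flow and Its Splitting Approximation}\label{sec:flow}

Let $W$ be a standard Brownian motion in $\R^N$, independent of $X_0\sim\mu_0$, and let
\[
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .
\]
The density of $X_t$ solves $\partial_t\mu=\Delta\mu+\nabla\cdot(\mu\nabla V)$. We call a density $\mu_0$ \emph{$\theta V$-relatively log-concave} if $\mu_0=e^{-\theta V-U}$ for a lower semicontinuous convex $U:\R^N\to(-\infty,\infty]$.

\begin{assumption}\label{as:V}
$V$ is smooth, and either $e^{-V}\in L^1(\R^N)$ or $V\equiv0$. The function $c=\frac14|\nabla V|^2-\frac12\Delta V$ is convex and bounded below.
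\end{assumption}

\begin{assumption}\label{as:mu}
$\mu_0$ is $\frac V2$-relatively log-concave.
\end{assumption}

A flow satisfying both assumptions is called \emph{admissible}. This class contains the flows of \cite[Theorem 3]{ZFGW} and the heat flow with a log-concave initial density. We do not require $e^{V/2}\mu_0$ to be bounded or continuous.

If $e^{-V}\in L^1$, then $e^{-V/2}$ is a positive $L^2$ solution of $(-\Delta+c)\psi=0$, so it is the ground state. It is log-concave by the argument of \cite{BL}: up to a constant it is the limit of $e^{t(\Delta-c)}g$ as $t\to\infty$ for a Gaussian $g$, and these functions are log-concave by Trotter's formula and Pr\'ekopa's theorem. Hence $V$ is convex and bounded below, and $X$ does not explode.

Let $\mathbb W$ be the law of $(x+\sqrt2W_t)_{t\leqslant T}$ integrated over $x\in\R^N$ against Lebesgue measure. By Girsanov's theorem and It\^o's formula, the law of an admissible flow on $[0,T]$ has $\mathbb W$-density
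\begin{equation}\label{eq:path}
\exp\Bigl(-U(\omega_0)-\int_0^Tc(\omega_s)\,ds-\tfrac12V(\omega_T)\Bigr).
\end{equation}
We shall compute with a discretized version of \eqref{eq:path}. Let $\mathcal R$ be the class of smooth convex functions whose derivatives of each order $\geqslant2$ are bounded.

\begin{definition}
A \emph{split flow} on $[0,T]$ is a process whose law has $\mathbb W$-density proportional to
\[
\exp\Bigl(-U(\omega_0)-\sum_{k=1}^{\ell}c_k(\omega_{t_k})\Bigr),\qquad 0<t_1<\dots<t_\ell=T,
\]
where $U,c_1,\dots,c_\ell\in\mathcal R$, each $c_k$ is bounded below, and $\nabla^2U\succeq\varepsilon\,\Id$ for some $\varepsilon>0$.
\end{definition}

\begin{lemma}\label{lem:approx}
For an admissible flow, $I(t)<\infty$ for all $t>0$. For every $T>0$ there are split flows $X^n$ on $[0,T]$ such that $\Cov(X^n_0)\to\Cov(X_0)$ and $I(X^n_0;X^n_t)\to I(t)$ for all $t\in(0,T)$.
\end{lemma}
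\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\section{Log-Concavity and Information Quantities}\label{sec:tools}

\subsection{Log-Concave Measures and a Third-Moment Bound}

We use the following standard facts. Here $\rho=e^{-H}$ is a probability density with $H$ smooth.
\begin{enumerate}
\item Marginals of log-concave functions are log-concave \cite{Pre}.
\item If $\nabla^2H\succ0$, then $\Var_\rho f\leqslant\int\langle(\nabla^2H)^{-1}\nabla f,\nabla f\rangle\rho$ for Lipschitz $f$. This is the Brascamp-Lieb inequality \cite{BL}.
\item If $\nabla^2H\succeq\alpha\,\Id$ with $\alpha>0$, then $\rho$ is the image of the standard Gaussian measure under an $\alpha^{-1/2}$-Lipschitz map \cite{Caf}. Hence the centered moments of a $1$-Lipschitz function under $\rho$ are bounded in terms of $\alpha$, and $\KL(\rho'\Vert\rho)\leqslant\frac1{2\alpha}\int\rho'|\nabla\log(\rho'/\rho)|^2$ \cite{BGL}.
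\item If $g$ lies in the Gaussian Sobolev space $H^1$ and is orthogonal to all affine functions, then $\E\nabla g=0$ and $2\E g^2\leqslant\E|\nabla g|^2$. This follows from the Hermite expansion.
\end{enumerate}

For a vector $\xi$ and a symmetric matrix $M$ we write $\xi_u=\langle\xi,u\rangle$ and $M_{uv}=\langle Mu,v\rangle$. The point of the next bound is that it vanishes when the variance in direction $v$ is as large as possible.

\begin{lemma}\label{lem:third}
Let $Z$ be a standard Gaussian vector and let $F$ be a $1$-Lipschitz map into $\R^N$. Suppose that $\xi=F(Z)$ has mean zero and covariance $\Phi$. Then, for every unit vector $u$ and every vector $v$,
\[
\Var(\xi_u^2)\leqslant4\Phi_{uu},\qquad
\bigl(\E[\xi_u^2\xi_v]\bigr)^2\leqslant18\,\Phi_{uu}\,(\Id-\Phi)_{vv}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:third}.
\end{proof}

\subsection{The Kernel and the Backward Fisher Information}

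Consider a split flow and a time $0<t<T$. Let $\varphi_t$ be the density of $\sqrt2W_t$, and let $\beta$ be the bridge of $\sqrt2W$ from $0$ to $0$ on $[0,t]$. Define
\begin{align*}
K_t(x,y)&=\varphi_t(x-y)\,\E\exp\Bigl(-\sum_{t_k\leqslant t}c_k\bigl(x+\tfrac{t_k}t(y-x)+\beta_{t_k}\bigr)\Bigr),\\
\psi_t(y)&=\E\exp\Bigl(-\sum_{t_k>t}c_k\bigl(y+\sqrt2W_{t_k-t}\bigr)\Bigr),\qquad
\gamma_t(y)=\int e^{-U(x)}K_t(x,y)\,dx .
\end{align*}
Up to a constant independent of $t$, the pair $(X_0,X_t)$ has density $e^{-U(x)}K_t(x,y)\psi_t(y)$, and $X_t$ has density $\gamma_t\psi_t$. Put $S_t=-\log K_t$ and $R_t=-\log\gamma_t$.

\begin{lemma}\label{lem:kernel}
For a split flow, $S_t$, $R_t$ and $-\log\psi_t$ belong to $\mathcal R$, with bounds that are locally uniform in $t\in(0,T)$. Moreover,
\[
\nabla_x^2S_t\succeq\frac{\Id}{2t},\qquad
\nabla_y^2S_t\succeq\frac{\Id}{2t},\qquad
\Vert\nabla_x\nabla_yS_t\Vert_{\mathrm{op}}\leqslant\frac1{2t}.
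\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

Let $\E_y$ denote expectation over $x$ under the posterior law of $X_0$ given $X_t=y$. This law has density $e^{-U(x)-S_t(x,y)+R_t(y)}$.

\begin{definition}
The normalized \emph{backward score} and \emph{backward Fisher information matrix} are
\[
\xi(x,y)=\sqrt{2t}\,\bigl(\nabla_yS_t(x,y)-\nabla R_t(y)\bigr),\qquad\Phi(y)=\E_y[\xi\xi^\top].
\]
We also set $A(x,y)=2t\nabla_y^2S_t(x,y)$, $\bar A(y)=\E_yA$ and $B(y)=2t\nabla^2R_t(y)$.
\end{definition}

Differentiating the definition of $\gamma_t$ gives $\E_y\xi=0$ and
\begin{equation}\label{eq:B}
B=\bar A-\Phi=(\bar A-\Id)+(\Id-\Phi).
\end{equation}
By Lemma~\ref{lem:kernel}, the posterior is $(\frac1{2t}+\varepsilon)$-strongly log-concave, and $\xi$ is $(2t)^{-1/2}$-Lipschitz in $x$. With fact 2 this gives
\begin{equation}\label{eq:order}
A\succeq\Id,\qquad0\preceq\Phi\preceq\frac{\Id}{1+2t\varepsilon},\qquad B\succ0 .
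\end{equation}

\section{The Shape of Mutual Information}\label{sec:main}

\subsection{Derivatives of Mutual Information along a Split Flow}

The next lemma is a version for split flows of the derivative formulas in \cite{WJheat,ZFGW}. We arrange it so that every term is nonnegative by \eqref{eq:order}.

\begin{lemma}\label{lem:deriv}
Along a split flow, $I\in C^1(0,T)$ and $D(t)=\E\tr\Phi(X_t)$. For $t\notin\{t_1,\dots,t_\ell\}$ we have $-tD'(t)=\E\,\delta(X_t)$, where
\[
\delta(y)=\E_y\HS{A-\bar A}^2+2\tr\bigl(\Phi(\bar A-\Id)\bigr)+\tr\bigl(\Phi(\Id-\Phi)\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:deriv}.
\end{proof}

If $\E\delta$ is small, the last term forces the eigenvalues of $\Phi(X_t)$ to be near $0$ or $1$. This alone would not prevent an eigenvalue from being near $1$ for half of the outputs and near $0$ for the other half. The following lemma rules that out, and its proof uses all three terms of $\delta$.

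\begin{lemma}\label{lem:rank}
Along a split flow, let $\lambda_1(y)\geqslant\dots\geqslant\lambda_N(y)$ be the eigenvalues of $\Phi(y)$, and let $p_j=\E\lambda_j(X_t)$. Then
\[
\sum_{j=1}^Np_j(1-p_j)\leqslant50\,\E\,\delta(X_t).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

\subsection{Integer Plateaus along the FP Flow}

Write $q(x)=\{x\}(1-\{x\})$. For an admissible flow, $D$ is defined using the right derivative of $I$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:V} and~\ref{as:mu} hold. Then $I$ is a convex function of $\log t$, it tends to $0$ as $t\to\infty$, and $0\leqslant D\leqslant N$. For all $0<s<t$,
\begin{equation}\label{eq:main}
D(s)-D(t)\geqslant\frac1{50}\int_s^tq(D(r))\,\frac{dr}r .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular $-I'=D/(2t)$ is nonincreasing, which recovers the convexity theorem of \cite{ZFGW}. For $\tau\in[0,\infty)^N$, define the \emph{water-filling curve}
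\[
\mathcal I_\tau(t)=\frac12\sum_{i=1}^N\log_+\frac{\tau_i}t,\qquad\log_+x=\log\max(x,1).
\]

\begin{corollary}\label{cor:water}
Let Assumptions~\ref{as:V} and~\ref{as:mu} hold. There is $\tau\in[0,\infty)^N$ such that, for all $t>0$,
\[
\dist(D(t),\mathbb Z)\leqslant101\bigl(D(t)-D(et)\bigr),\qquad
|I(t)-\mathcal I_\tau(t)|\leqslant50\,D(t)\leqslant50N.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Attainable Curves and the Role of the Assumptions}

The converse uses a potential that grows like $|x|^{3/2}$, for which $c$ is affine away from the origin. A particle started far out behaves like a Brownian bridge around its deterministic path, and it has forgotten its starting point by the time it reaches the origin.

\begin{theorem}\label{thm:real}
For every $\tau\in[0,\infty)^N$ there are admissible flows in $\R^N$ whose mutual informations converge to $\mathcal I_\tau$ locally uniformly on $(0,\infty)$. They can be chosen with $V\geqslant0$, $e^{-V}\in L^1$, and $e^{V/2}\mu_0$ bounded and continuous, as required in \cite{ZFGW}.
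\end{theorem}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

\begin{corollary}\label{cor:shapes}
Consider finite pointwise limits along sequences of admissible flows.
\begin{enumerate}
\item For fixed $N$ and $\Lambda_n\to\infty$, the possible limits of $u\mapsto I_n(e^{\Lambda_nu})/\Lambda_n$ on $\R$ are exactly the functions $\frac12\sum_{i=1}^N(u_i-u)_+$ with $u_i\in[-\infty,\infty)$.
\item If $I_N$ comes from a flow in $\R^N$ and $N\to\infty$, the possible limits of $2I_N/N$ on $(0,\infty)$ are exactly the functions $f\geqslant0$ for which $u\mapsto f(e^u)$ is convex with slopes in $[-1,0]$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

Finally, we show that the factor $\frac12$ in Assumption~\ref{as:mu} is optimal for Theorem~\ref{thm:main}, and that convexity of $V$ cannot replace convexity of $c$.

\begin{theorem}\label{thm:sharp}
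Let $N=1$.
\begin{enumerate}
\item For each $\theta\in(0,\frac12)$ there are a potential satisfying Assumption~\ref{as:V} and a $\theta V$-relatively log-concave $\mu_0$ such that $I$ is not convex in $\log t$. If $\theta<\frac14$, they can be chosen so that $I$ is not convex in $t$.
\item For each real $\alpha>1$ there are smooth convex potentials $V_n$ with $e^{-V_n}\in L^1$, and $\frac{V_n}2$-relatively log-concave initial densities, such that $I_n(2)-I_n(t)\to\frac\alpha2\log\frac t2$ for all $t\geqslant2$.
\item The constant $\frac1{50}$ in Theorem~\ref{thm:main} cannot be replaced by a number larger than $\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

We have seen that the hypotheses of \cite{ZFGW} force much more than convexity. Up to a bounded error per coordinate, an admissible flow loses information like $N$ independent Brownian bridges with deterministic lifetimes $\tau_1,\dots,\tau_N$, and any list of lifetimes can be approached.

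Three questions remain open. The best constant in \eqref{eq:main} lies between $\frac1{50}$ and $\frac12$. For ordinary convexity in $t$ under Assumption~\ref{as:V}, the critical multiple of $V$ in Assumption~\ref{as:mu} lies between $\frac14$ and $\frac12$, and we have not determined it. Lastly, Lemma~\ref{lem:rank} shows that on a plateau $\Phi(X_t)$ is close to a projection of deterministic rank. We do not know whether the range of this projection is also nearly deterministic, with a bound independent of the dimension.

\appendices

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

We first record a continuity property of the differential entropy $h$. Suppose that two densities $p,p'$ are bounded by $g(z)=e^{b-a|z|}$ with $a>0$. Since $x\log x$ is $\frac12$-H\"older on bounded intervals, H\"older's inequality gives
\begin{equation}\label{eq:ent}
|h(p)-h(p')|\leqslant C_g\int|p-p'|^{1/4}g^{1/4}\leqslant C_g'\Vert p-p'\Vert_{L^1}^{1/4}.
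\end{equation}
The marginals inherit an envelope of the same form. Hence, on joint densities with a common exponential envelope, mutual information is finite, and both it and the covariance are uniformly continuous in $L^1$.

For a proper lower semicontinuous convex function $F$, take the Moreau envelope $\inf_z\{F(z)+\frac n2|x-z|^2\}$ and convolve it with a smooth even probability density supported in the ball of radius $1/n$. Call the result $F^{(n)}$. The envelope is convex, has an $n$-Lipschitz gradient, and increases to $F$ with $n$. The convolution raises it by an amount in $[0,\frac1{2n}]$. So $F^{(n)}\in\mathcal R$ and $F^{(n)}\to F$ pointwise, with locally uniform convergence if $F$ is finite. Also $F^{(n)}\geqslant\inf F$, and the $F^{(n)}$ have a common affine minorant.

Fix $\varepsilon>0$. Let $X^\varepsilon$ be the admissible flow with initial density proportional to $e^{-\varepsilon|x|^2}\mu_0$. Let $X^{\varepsilon,n}$ be the split flow with weight
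\[
\exp\Bigl(-U^{(n)}(\omega_0)-\varepsilon|\omega_0|^2-\frac Tn\sum_{k=1}^nc^{(n)}(\omega_{kT/n})-\tfrac12V^{(n)}(\omega_T)\Bigr).
\]
These weights are bounded by $C_\varepsilon e^{-\varepsilon|\omega_0|^2/2}$. On every continuous path they converge to \eqref{eq:path} multiplied by $e^{-\varepsilon|\omega_0|^2}$. By dominated convergence, $X^{\varepsilon,n}\to X^\varepsilon$ in total variation.

The densities of $(X^{\varepsilon,n}_0,X^{\varepsilon,n}_t)$ are log-concave by fact 1, and they are bounded by $C'_\varepsilon e^{-\varepsilon|x|^2/2}\varphi_t(x-y)$. By \eqref{eq:ent}, the mutual informations converge uniformly for $t\in[\varepsilon,T]$. The initial covariances converge as well.

The density $\pi^\varepsilon_t$ of $(X^\varepsilon_0,X^\varepsilon_t)$ is log-concave, being a limit of log-concave densities. So is its limit $\pi_t$ as $\varepsilon\to0$, which is the density of $(X_0,X_t)$. Every log-concave density has an exponential envelope, so $I(t)<\infty$. For small $\varepsilon$ we have $\pi_t^\varepsilon\leqslant2\pi_t$, so \eqref{eq:ent} gives $I(X_0^\varepsilon;X_t^\varepsilon)\to I(t)$ for each $t$, and the covariances converge. It remains to let $\varepsilon\to0$ and to choose $n=n(\varepsilon)$ sufficiently large. \hfill$\square$

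\section{Proof of Lemma~\ref{lem:third}}\label{app:third}

Put $\lambda=\Phi_{uu}$ and $\eta=(\Id-\Phi)_{vv}$. Since $|\nabla\xi_u|\leqslant1$, we have $\E|\nabla(\xi_u^2)|^2\leqslant4\lambda$. The Gaussian Poincar\'e inequality gives the first claim.

Let $F'$ be the Jacobian matrix of $F$. Put $L=\E F'(Z)$ and $a=L^\top v$. By Gaussian integration by parts, $\xi_v=\langle a,Z\rangle+g$ with $g$ orthogonal to affine functions. Fact 4 gives
\[
|v|^2\geqslant\E|\nabla\xi_v|^2\geqslant|a|^2+2\E g^2,\qquad\Phi_{vv}=|a|^2+\E g^2 .
\]
Hence $\E g^2\leqslant\eta$ and $|v|^2-|a|^2=\eta+\E g^2\leqslant2\eta$.

The matrix $Q=LL^\top$ satisfies $Q-Q^2\preceq\Id-Q$. Since $\Vert F'\Vert_{\mathrm{op}}\leqslant1$,
\[
\E|F'a-La|^2\leqslant|a|^2-|La|^2=(Q-Q^2)_{vv}\leqslant|v|^2-|a|^2\leqslant2\eta .
\]
Integrating by parts and using $\E\xi_u=0$, we obtain
\[
\bigl|\E[\xi_u^2\langle a,Z\rangle]\bigr|=2\bigl|\E[\xi_u\langle u,F'a-La\rangle]\bigr|\leqslant2\sqrt{2\lambda\eta}.
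\]
By fact 4, the component of $\xi_u^2$ orthogonal to affine functions has squared norm at most $\frac12\cdot4\lambda$. Therefore $|\E[\xi_u^2g]|\leqslant\sqrt{2\lambda\eta}$. Adding the two bounds gives $|\E[\xi_u^2\xi_v]|\leqslant3\sqrt{2\lambda\eta}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Suppose that $F(z,w)$ belongs to $\mathcal R$ and is uniformly convex in $w$. We claim that $\hat F(z)=-\log\int e^{-F(z,w)}dw$ belongs to $\mathcal R$. It is convex by fact 1. A derivative of $\hat F$ of order $\geqslant2$ is a finite linear combination of two kinds of terms, both computed under the density proportional to $e^{-F(z,\cdot)}$. The first kind is the mean of a derivative of $F$ of order $\geqslant2$, which is bounded. The second kind is a joint cumulant of two or more derivatives of $F$ of order $\geqslant1$. These derivatives are Lipschitz in $w$ uniformly in $z$, so the cumulant is bounded by fact 3. This proves the claim.

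The expectations defining $K_t$ and $\psi_t$ are integrals over a finite-dimensional standard Gaussian vector $w$, and each $c_k$ is evaluated at a linear function of $(x,y,w)$. The claim shows that $S_t-|x-y|^2/(4t)$ and $-\log\psi_t$ belong to $\mathcal R$, locally uniformly in $t$. This gives the two lower bounds on the Hessian of $S_t$. Applying the claim to $U(x)+S_t(x,y)$ gives $R_t\in\mathcal R$.

We prove the bound on the mixed derivative by induction over the times $t_k$. It is an equality for $t<t_1$. At time $t_k$ the function $c_k(y)$ is added to $S_t$, which does not change the mixed derivative. Suppose that the bound holds at $s=t_k$, and let $t=s+r\leqslant t_{k+1}$ with $r>0$. Up to a factor depending only on $y$,
\[
K_t(x,y)=\int K_s(x,z)\varphi_r(y-z)\,dz .
\]
Let $\zeta$ have density proportional to the integrand. It is strongly log-concave with parameter $\frac1{2s}+\frac1{2r}=\frac t{2sr}$. For unit vectors $a,b$, differentiation gives
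\[
\langle a,\nabla_x\rangle\langle b,\nabla_y\rangle S_t=\frac1{2r}\Cov\bigl(\langle a,\nabla_xS_s(x,\zeta)\rangle,\langle b,\zeta\rangle\bigr).
\]
The two functions of $\zeta$ have Lipschitz constants at most $\frac1{2s}$ and $1$. By Cauchy-Schwarz and fact 2, the right side has absolute value at most $\frac1{2r}\cdot\frac{2sr}t\cdot\frac1{2s}=\frac1{2t}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:deriv}}\label{app:deriv}

All spatial derivatives below are taken in $y$. The joint density has a Gaussian envelope. By Lemma~\ref{lem:kernel}, all the other factors grow at most polynomially, locally uniformly in $t$. This justifies the differentiations under the integral and the integrations by parts.

The form of the joint density gives
\[
I(t)=\E\bigl[R_t(X_t)-S_t(X_0,X_t)\bigr]+\text{const}.
\]
Between the times $t_k$ we have $\partial_tK=\Delta K$, $\partial_t\gamma=\Delta\gamma$ and $\partial_t\psi=-\Delta\psi$. Integrating by parts, we find for a function $F(t,x,y)$ that
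\[
\frac d{dt}\E F(t,X_0,X_t)=\E[\mathcal LF],\qquad\mathcal LF=\partial_tF-\Delta F+2\langle\nabla S,\nabla F\rangle .
\]
From $\partial_tS=\Delta S-|\nabla S|^2$ we get $\mathcal LS=|\nabla S|^2$ and $\mathcal L\nabla S=0$. Consequently $\mathcal L|\nabla S|^2=-2\HS{\nabla^2S}^2$. The same calculation applies with $(\gamma,R)$ in place of $(K,S)$. Since $\E_y\nabla S=\nabla R$,
\[
I'=\E|\nabla R|^2-\E|\nabla S|^2=-\frac{\E\tr\Phi}{2t},\qquad
I''=\frac{\E\HS A^2-\E\HS B^2}{2t^2}.
\]
At time $t_k$, both $S$ and $R$ jump by $c_k(y)$, while the joint density is continuous. Thus $I$ and $\E\tr\Phi$ are continuous there, and $I\in C^1(0,T)$.

Finally, $-tD'=2t^2I''-D$. By \eqref{eq:B},
\[
\E_y\HS A^2-\HS B^2-\tr\Phi=\E_y\HS{A-\bar A}^2+2\tr(\Phi\bar A)-\tr\Phi^2-\tr\Phi=\delta(y).
\]
Taking expectations completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

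Brownian scaling preserves the class of split flows and the normalized quantities $\xi,\Phi,A,B$. We may therefore assume that $2t=1$. For each $y$ the posterior is then $1$-strongly log-concave, and $\xi(\cdot,y)$ is $1$-Lipschitz. By fact 3, Lemma~\ref{lem:third} applies to $\xi$ under $\E_y$. Put $\tilde A=A-\Id\succeq0$.

\emph{Step 1: derivatives of the eigenvalues.}
For a function $f(x,y)$ we have $\partial_v\E_yf=\E_y[\partial_vf]-\E_y[f\xi_v]$. Also $\partial_v\xi_u=A_{uv}-B_{uv}$ and $\E_y\xi_u=0$. So, for fixed vectors $u,v$,
\begin{equation}\label{eq:dPhi}
\partial_v\Phi_{uu}=2\E_y[\tilde A_{uv}\xi_u]-\E_y[\xi_u^2\xi_v].
\end{equation}
These derivatives are bounded, so each $\lambda_j$ is Lipschitz. Fix a point $y$ at which all the $\lambda_j$ are differentiable; almost every point has this property. Choose an orthonormal eigenbasis $u_1,\dots,u_N$ of $\Phi(y)$. We claim that $\partial_v\lambda_j=(\partial_v\Phi)_{u_ju_j}$ for every $v$, even when eigenvalues are repeated.

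Let $M$ be the compression of $\partial_v\Phi$ to an eigenspace. By first-order perturbation theory, the one-sided derivatives in direction $v$ of the corresponding eigenvalues are the eigenvalues of $M$. Applying this to $v$ and $-v$, differentiability of the largest one gives $\lambda_{\max}(M)=-\lambda_{\max}(-M)$. So $M$ is a scalar matrix, which proves the claim.

\emph{Step 2: a gradient bound in the metric $B$.}
Let $a_j$ and $\sigma_j^2$ be the mean and variance of $\tilde A_{u_ju_j}$ under $\E_y$. Keeping only the diagonal entries in the first term of $\delta$, we have
\begin{equation}\label{eq:deltaj}
\sum_j\bigl(\sigma_j^2+2a_j\lambda_j+\lambda_j(1-\lambda_j)\bigr)\leqslant\delta(y).
\end{equation}
Fix $j$ and write $u=u_j$. Since $\tilde A\succeq0$, we have $\tilde A_{uv}^2\leqslant\tilde A_{uu}\tilde A_{vv}$. Cauchy-Schwarz and the first bound of Lemma~\ref{lem:third} give
\[
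\bigl(\E_y[\tilde A_{uv}\xi_u]\bigr)^2\leqslant(\bar A-\Id)_{vv}\,\E_y[\tilde A_{uu}\xi_u^2]
\leqslant(\bar A-\Id)_{vv}\bigl(a_j\lambda_j+2\sigma_j\sqrt{\lambda_j}\bigr).
\]
Insert this and the second bound of Lemma~\ref{lem:third} into \eqref{eq:dPhi}:
\[
|\partial_v\lambda_j|\leqslant\sqrt{(\bar A-\Id)_{vv}}\,\sqrt{4a_j\lambda_j+8\sigma_j\sqrt{\lambda_j}}+\sqrt{(\Id-\Phi)_{vv}}\,\sqrt{18\lambda_j}.
\]
By \eqref{eq:B}, the two matrices on the right add up to $B$. We apply Cauchy-Schwarz and take the supremum over $v$ with $B_{vv}=1$, which gives
\[
\langle B^{-1}\nabla\lambda_j,\nabla\lambda_j\rangle\leqslant4a_j\lambda_j+8\sigma_j\sqrt{\lambda_j}+18\lambda_j .
\]
To gain a factor $1-\lambda_j$, let $g_j=(1-\lambda_j)^{3/2}$. Since $8\sigma_j\sqrt{\lambda_j}(1-\lambda_j)\leqslant16\sigma_j^2+\lambda_j(1-\lambda_j)$, inequality \eqref{eq:deltaj} yields
\begin{equation}\label{eq:grad}
\sum_j\langle B^{-1}\nabla g_j,\nabla g_j\rangle
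\leqslant\frac94\sum_j\bigl(4a_j\lambda_j+16\sigma_j^2+19\lambda_j(1-\lambda_j)\bigr)\leqslant43\,\delta(y).
\end{equation}

\emph{Step 3: concentration.}
The density $\mu_t$ of $X_t$ is proportional to $\gamma_t\psi_t$, and $\psi_t$ is log-concave. Hence $-\nabla^2\log\mu_t\succeq B\succ0$. Fact 2 and \eqref{eq:grad} give
\[
\sum_j\Var g_j(X_t)\leqslant43\,\E\delta .
\]
With $w=\sqrt{1-\lambda_j}\in[0,1]$, we also have
\[
(1-\lambda_j-g_j)^2=\lambda_j(1-\lambda_j)\,\frac{w^2(1-w)}{1+w}\leqslant\frac4{27}\lambda_j(1-\lambda_j).
\]
By the triangle inequality in $L^2$,
\[
\sum_j\Var\lambda_j(X_t)\leqslant\bigl(\sqrt{43}+\sqrt{4/27}\bigr)^2\,\E\delta\leqslant49\,\E\delta .
\]
Finally, $p_j(1-p_j)=\Var\lambda_j+\E[\lambda_j(1-\lambda_j)]$, and $\sum_j\lambda_j(1-\lambda_j)\leqslant\delta$. Summing over $j$ proves the lemma. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:water}}\label{app:main}

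\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first a split flow. Then $D=\sum_jp_j\in[0,N]$ by \eqref{eq:order}. Let $\Sigma$ be a sum of independent Bernoulli variables with means $p_j$, and let $n=\lfloor D\rfloor$. Since $\Sigma$ is integer-valued,
\[
0\leqslant\E[(\Sigma-n)(\Sigma-n-1)]=\sum_jp_j(1-p_j)-q(D).
\]
Lemmas~\ref{lem:deriv} and~\ref{lem:rank} now give $-tD'\geqslant q(D)/50$ away from the times $t_k$. As $D$ is continuous, \eqref{eq:main} holds on $(0,T)$. In particular $D$ is nonincreasing, so $I$ is convex in $\log t$.

Let $P_x$ be the law of $X_t$ given $X_0=x$. By Lemma~\ref{lem:kernel} it is $\frac1{2t}$-strongly log-concave, and $|\nabla\log(P_x/P_{x'})|\leqslant|x-x'|/(2t)$. Fact 3 gives $\KL(P_x\Vert P_{x'})\leqslant|x-x'|^2/(4t)$. Let $X_0'$ be an independent copy of $X_0$. By convexity of relative entropy,
\begin{equation}\label{eq:decay}
I(t)\leqslant\E\KL(P_{X_0}\Vert P_{X_0'})\leqslant\frac{\tr\Cov(X_0)}{2t}.
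\end{equation}

Now take an admissible flow and the approximations of Lemma~\ref{lem:approx}. Convexity in $\log t$ and \eqref{eq:decay} pass to the limit. Pointwise convergence of convex functions implies convergence of the derivatives wherever the limit is differentiable. So $D_n\to D$ outside a countable set. Since $q$ is bounded and continuous, $0\leqslant D\leqslant N$ and \eqref{eq:main} hold outside that set. They extend to all times in $(0,T)$ by right-continuity of $D$. As $T$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:water}]
Note that $\dist(x,\mathbb Z)\leqslant2q(x)$. Put $\eta=D(t)-D(et)$. For $r\in[t,et]$ we have $\dist(D(t),\mathbb Z)\leqslant\eta+2q(D(r))$. Integrating against $dr/r$ and using \eqref{eq:main} gives the first bound.

Let $\tau_i=\sup\{t:D(t)\geqslant i-\frac12\}$ for $1\leqslant i\leqslant N$, with $\sup\emptyset=0$. These numbers are finite because $I(t)=\frac12\int_t^\infty D(r)\,dr/r$ is finite. Since $D$ is nonincreasing, $\mathcal I_\tau(t)=\frac12\int_t^\infty\lfloor D(r)+\frac12\rfloor\,dr/r$. Therefore
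\[
|I(t)-\mathcal I_\tau(t)|\leqslant\frac12\int_t^\infty\dist(D(r),\mathbb Z)\,\frac{dr}r\leqslant\int_t^\infty q(D(r))\,\frac{dr}r\leqslant50\,D(t).\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:real} and Corollary~\ref{cor:shapes}}\label{app:real}

The examples are obtained by linearizing the flow around a deterministic path, using the following lemma.

\begin{lemma}\label{lem:lin}
Let $Y^n$ solve $dY_s=-b_n(s,Y_s)\,ds+\sqrt2\,dW_s$ in $\R$ for $s\in[0,s_0]$, with $Y_0^n$ independent of $W$. Suppose that $b_n$ is smooth, $|b_n(s,y)|\leqslant C|y|$, and $b_n(s,y)\to\kappa(s)y$ locally uniformly, where $\kappa$ is continuous. Suppose also that $Y_0^n\to\mathcal N(0,\sigma^2)$ in law, with bounded fourth moments. Then, for $0<s\leqslant s_0$,
\[
I(Y^n_0;Y^n_s)\to\frac12\log\Bigl(1+\frac{\sigma^2}{2G(s)}\Bigr),\qquad G(s)=\int_0^s\exp\Bigl(2\int_0^r\kappa\Bigr)dr .
\]
\end{lemma}
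\begin{proof}
Linear growth of the drift gives $\sup_{n,s}\E|Y^n_s|^4<\infty$. Put $\rho_n(s)=b_n(s,Y^n_s)-\kappa(s)Y^n_s$. Splitting according to the size of $|Y^n_s|$, we get $\E\int_0^{s_0}\rho_n^2\to0$.

Let $\bar Y^n$ solve the equation with drift $-\kappa(s)y$, with the same initial value and the same noise. Variation of constants gives $Y_s^n-\bar Y^n_s\to0$ in $L^2$. Moreover, $\sqrt{G'(s)}\,\bar Y_s^n$ equals $Y_0^n$ plus an independent $\mathcal N(0,2G(s))$ variable. So $(Y^n_0,Y^n_s)$ converges, in law and with its second moments, to a Gaussian pair that has the stated mutual information. Lower semicontinuity of mutual information gives the lower bound.

For the upper bound, let $p_n$ and $\bar p$ be the transition densities of $Y^n$ and $\bar Y^n$ from time $0$ to time $s$. Let $\nu$ be the second marginal density of the Gaussian pair. Then
\[
I(Y_0^n;Y_s^n)\leqslant\E\KL\bigl(p_n(\cdot|Y^n_0)\Vert\nu\bigr)
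=\E\KL\bigl(p_n(\cdot|Y_0^n)\Vert\bar p(\cdot|Y_0^n)\bigr)+\E\log\frac{\bar p(Y_s^n|Y_0^n)}{\nu(Y_s^n)} .
\]
By Girsanov's theorem and data processing, the first term is at most $\frac14\E\int_0^{s_0}\rho_n^2$, which tends to $0$. The second term is the mean of a fixed quadratic polynomial, so it converges to the Gaussian mutual information.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $c_0$ be a smooth even convex function on $\R$ that equals $|x|$ for $|x|\geqslant1$. Let $\psi>0$ be the ground state of $-\partial_x^2+c_0$, with eigenvalue $e_0$ and $\max\psi=1$. Then $V=-2\log\psi$ is even and nonnegative, and it satisfies Assumption~\ref{as:V} with $c=c_0-e_0$.

For $x\geqslant1$, $\psi(x)$ is a multiple of the Airy function $\mathrm{Ai}(z)$ with $z=x-e_0$. Its asymptotic expansion \cite{DLMF} gives $V'=2\sqrt z+\frac1{2z}+O(z^{-5/2})$. Together with $V''=\frac12V'^2-2z$, this shows that
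\[
V'(x)\sim2\sqrt x,\qquad V''(x)\sim x^{-1/2}\qquad(x\to\infty).
\]
It follows that, for all large $m$ and all $r\in\R$,
\begin{equation}\label{eq:lip}
|V'(m+r)-V'(m)|\leqslant C|r|/\sqrt m .
\end{equation}
Indeed, for $|r|\leqslant m/2$ use the estimate on $V''$. For $|r|>m/2$ both terms are $O(\sqrt{|r|})$.

Fix $\theta\in(0,\frac12]$ and let $\Lambda\to\infty$. Start the flow from
\[
\mu_0(x)\propto\exp\bigl(-\theta V(x)+\theta V'(\Lambda^2)x-(x-\Lambda^2)^2/\Lambda^2\bigr).
\]
This density is $\theta V$-relatively log-concave. The function $e^{V/2}\mu_0$ is continuous, and it is bounded because $V=O(|x|^{3/2})$.

Let $\dot m=-V'(m)$ with $m(0)=\Lambda^2$, and fix $s_0<1$. The asymptotics of $V'$ give $m(\Lambda s)/\Lambda^2\to(1-s)^2$ uniformly on $[0,s_0]$. The process $Y_s=(X_{\Lambda s}-m(\Lambda s))/\sqrt\Lambda$ solves the equation of Lemma~\ref{lem:lin} with
\[
b_\Lambda(s,y)=\sqrt\Lambda\,\bigl[V'\bigl(m(\Lambda s)+\sqrt\Lambda\,y\bigr)-V'(m(\Lambda s))\bigr].
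\]
By \eqref{eq:lip}, $|b_\Lambda|\leqslant C|y|$. By the asymptotics of $V''$, $b_\Lambda\to y/(1-s)$ locally uniformly.

The density of $Y_0$ is proportional to $\exp(-\theta\int_0^yb_\Lambda(0,r)\,dr-y^2/\Lambda)$. Since $b_\Lambda(0,\cdot)$ is nondecreasing and $b_\Lambda(0,\pm1)\to\pm1$, these densities have uniform exponential tails. So $Y_0\to\mathcal N(0,1/\theta)$ with all moments. Lemma~\ref{lem:lin} applies with $G(s)=s/(1-s)$, and for $0<s<1$ it gives
\begin{equation}\label{eq:J}
I(\Lambda s)\to J_\theta(s):=\frac12\log\Bigl(1+\frac{(1-s)_+}{2\theta s}\Bigr).
\end{equation}
This also holds for $s\geqslant1$, because $I$ is nonnegative and nonincreasing and $J_\theta(1-)=0$. The convergence is locally uniform on $(0,\infty)$, since the functions are monotone and the limit is continuous.

Now take $\theta=\frac12$, so that $J_{1/2}(s)=\frac12\log_+(1/s)$. For $a>0$, the process $X_{a^2t}/a$ is the FP flow with potential $V(ax)$, whose Schr\"odinger potential is $a^2c(ax)$. It is again admissible. Choosing $a^2=\Lambda/\tau_1$ proves the theorem for $N=1$ and $\tau_1>0$. The case $\tau_1=0$ follows by a diagonal argument. Products of independent flows of this kind are admissible and their mutual informations add, which gives the general case.
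\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shapes}]
1) By Corollary~\ref{cor:water}, $I_n(e^{\Lambda_nu})/\Lambda_n$ is within $50N/\Lambda_n$ of $\frac12\sum_i(u_{i,n}-u)_+$, where $u_{i,n}=\log\tau_{i,n}/\Lambda_n$. Along a subsequence each $u_{i,n}$ converges in $[-\infty,\infty]$. The value $+\infty$ is excluded because the limit function is finite.

Conversely, put $\tau_{i,n}=e^{\Lambda_nu_i}$. By Theorem~\ref{thm:real}, choose $I_n$ within $1$ of the corresponding water-filling curve on $[e^{-n\Lambda_n},e^{n\Lambda_n}]$.

2) The conditions on $f$ are necessary by Theorem~\ref{thm:main}. Conversely, given $f$, the function $\phi(t)=-tf'(t+)$ is nonincreasing with values in $[0,1]$. Put $\tau_i=\sup\{t:\phi(t)\geqslant i/N\}$ for $i<N$, and $\tau_N=e^{Nf(\infty)}$. By dominated convergence,
\[
\frac2N\mathcal I_\tau(t)=\int_t^\infty\frac{\min(\lfloor N\phi(r)\rfloor,N-1)}N\,\frac{dr}r+\Bigl(f(\infty)-\frac{\log t}N\Bigr)_+\longrightarrow f(t).
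\]
By Theorem~\ref{thm:real}, choose $I_N$ within $1$ of $\mathcal I_\tau$ on $[1/N,N]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

1) The limit in \eqref{eq:J} satisfies
\[
-J_\theta'(s)=\frac1{2s\,(1-(1-2\theta)s)},\qquad0<s<1 .
\]
For $\theta<\frac12$, the function $-2sJ'_\theta(s)$ is strictly increasing on $(0,1)$, so $J_\theta$ is not convex in $\log s$. For $\theta<\frac14$, the function $-J_\theta'$ is itself strictly increasing on the nonempty interval $(\frac1{2-4\theta},1)$, so $J_\theta$ is not convex. Both kinds of convexity are preserved by pointwise limits. Hence they fail for $I$ when $\Lambda$ is large.

2) Let $G$ be a smooth convex function obtained from $\max(t,t^\alpha)$ by rounding the corner at $t=1$. Thus $G(t)=t$ for $t\leqslant\frac12$, including negative $t$, and $G(t)=t^\alpha$ for $t\geqslant2$. Put $\kappa=G''/(2G')\geqslant0$, and define $m$ by $m(0)=0$ and $\dot m=-(G')^{-1/2}$.

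Fix $T>2$ and $\sigma>0$. The relation $V'(m(t))=-\dot m(t)$ defines a smooth potential on a neighborhood of $m([0,T])$, with $V''(m(t))=\kappa(t)$. Extend it to $\R$ so that $V''$ is smooth, nonnegative, and equal to $1$ outside a compact set. Let $V_n(x)=n^2V(x/n)$, and start the flow from
\[
\mu_0(x)\propto\exp\bigl(-\tfrac12V_n(x)+\tfrac12V_n'(0)x-x^2/(2\sigma^2)\bigr).
\]
Since $V$ is convex and is affine near $0$, these densities converge to $\mathcal N(0,\sigma^2)$ with all moments. The process $Y_t=X_t-nm(t)$ satisfies the hypotheses of Lemma~\ref{lem:lin}, with $b_n(t,y)=n[V'(m(t)+y/n)-V'(m(t))]$. Therefore
\[
I(t)\to\frac12\log\Bigl(1+\frac{\sigma^2}{2t^\alpha}\Bigr)
\]
on $[2,T]$, and the convergence is uniform by monotonicity. Let $\sigma\to\infty$ and $T\to\infty$, and take a diagonal sequence.

3) Take $V\equiv0$ and $X_0$ uniform on $[0,1]$. Then $0<D<1$, and de Bruijn's identity gives $1-D(t)=2t\int(\mu_t')^2/\mu_t$. Here $\mu_t\leqslant1$ and $\mu_t'(y)=\varphi_t(y)-\varphi_t(y-1)$. Restricting the integral to $[0,\sqrt t]$ gives $1-D(t)\geqslant a\sqrt t$ for small $t$, with some $a>0$.

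Suppose that \eqref{eq:main} holds with a constant $\eta$ in place of $\frac1{50}$. Then $t^\eta D/(1-D)$ is nonincreasing, so $1-D(t)=O(t^\eta)$ as $t\to0$. Hence $\eta\leqslant\frac12$. \hfill$\square$

\end{document}
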